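# Testing a Normal Mean by a Divergence between Two Robust Fits: Iterated Logarithm Slopes and the Limits of Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Basu (2015) test a composite hypothesis by the $S$-divergence between an unrestricted and a restricted minimum density power divergence fit. We study exact p-values in their example, a normal mean with unknown variance. The fits are global minimizers with tuning parameter $0<\beta\le1$, and the effect size $\delta$ is large. If the fits are compared by any disparity whose generator is Hölder continuous at zero, the Bahadur slope is $O(\log\log\delta)$, against $\log(1+\delta^2)$ for the likelihood ratio test. For every $S$-divergence, standardized by the restricted scale, we show that the slope is bounded or find its leading term. No test based on the two fits has limiting Bahadur efficiency above $\beta(1+\beta)^{-3/2}$. We also construct a test with the local properties of the $S$-divergence test and the optimal slope at every normal alternative.

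## 1. Introduction

The likelihood ratio test (LRT) of a composite hypothesis compares the best fit in the model with the best fit under the null. A natural way to make it robust is to obtain both fits robustly and then measure the divergence between them. Basu et al. (2018) did this with the minimum density power divergence estimator (MDPDE) of Basu et al. (1998). Ghosh and Basu (2015) extended the construction to the $S$-divergences $S_{(\gamma,\lambda)}$. They found that the null limit, the contiguous power and the influence functions do not involve $\lambda$. For a normal mean, they found that these properties do not depend on whether the variance is known.

These findings are local. We ask how far they extend to the exact p-value at a fixed alternative, whose exponential rate is the slope of Bahadur (1971). Slopes have been used to assess robust tests by Lambert (1981) and He and Shao (1996), and to compare multinomial power divergence statistics by Harremoës and Vajda (2010). He, Jurečková, Koenker and Portnoy (1990) related the tails of an estimator to its breakdown point. The constant $\beta(1+\beta)^{-3/2}$ is the normal-model breakdown point in Basu et al. (1998); Roy et al. (2023) give more general breakdown results. We know of no earlier large deviation analysis of a divergence between restricted and unrestricted robust fits.

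We work with the normal mean and unknown variance, using global minimizers and $0<\beta\le1$. The restricted fit turns out to be decisive. Under the null, the two fits can settle on two different small clusters of the sample, and they are then almost mutually singular. For the Kullback–Leibler, Hellinger and many other divergences, clusters of width $(\log\delta)^{-1/2}$ already give a larger statistic than a true shift of $\delta$ standard deviations. This produces the iterated logarithm of Section 3, where we also show that the growth of the slope depends sharply on $\lambda$. Section 4 shows how much can be recovered with and without the two fits. All proofs are in the supplement that follows the references.

## 2. The Restricted and Unrestricted Estimators

### 2.1. Definition and Estimating Equations

Let $X_1,\dots,X_n$ be i.i.d., modelled as $N(\mu,\sigma^2)$. We test $H_0:\mu=0$ and put $\delta=\mu/\sigma$, taken to be positive. Fix $0<\beta\le1$ and write

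$$\kappa=\frac{\beta}{(1+\beta)^{3/2}}\le2^{-3/2},\qquad k(u)=e^{-\beta u^2/2},\qquad\psi(u)=(1-u^2)k(u).$$

Minimizing the density power divergence between $G$ and $N(m,s^2)$ is the same as maximizing

$$Q_G(m,s)=s^{-\beta}\Big\{\int k\Big(\frac{x-m}{s}\Big)dG(x)-\kappa\Big\}.$$

A *fit* of $G$ is a triple $\omega=(m,a,b)$, where $(m,a)$ is a global maximizer of $Q_G$ and $b$ is a global maximizer of $Q_G(0,\cdot)$. The fit of the empirical distribution $G_n$ is $\hat\omega=(\hat\mu_\beta,\hat\sigma_\beta,\tilde\sigma_\beta)$. It exists when $n\kappa>1$ and the observations are distinct. Ties are broken by any measurable, scale equivariant rule. Every fit solves

$$\int\Psi(x,\omega)\,dG(x)=0,\qquad\Psi=\big(uk(u),\ \psi(u)-\kappa,\ \psi(x/b)-\kappa\big),\qquad u=\frac{x-m}{a}.\tag{1}$$

Rules that select other roots of (1) are not covered by our results.

With $\rho=\max(a,b,|m|)$, define the scale invariant quantities

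$$r=\frac ba,\qquad z=\frac mb,\qquad Y=\frac{m^2}{a^2+b^2},\qquad\Lambda=\frac{\rho^2}{ab}\max(1,r^{-\beta/2}).$$

### 2.2. Large Deviations under the Null

Let $P_0$ denote sampling from $\Phi=N(0,1)$, and let $\mathcal K(G)$ be the Kullback–Leibler divergence of $G$ from $\Phi$. For a statistic $T$, let $\underline I_T(t)$ and $\bar I_T(t)$ be the lower and upper limits of $-n^{-1}\log P_0(T\ge t)$ as $n\to\infty$.

**Theorem 2.1.** *As $t\to\infty$, the following hold.*

(i) $\underline I_\Lambda(t)\ge(\kappa-o(1))\log t$.

(ii) *$\bar I_T(t)\le(\kappa+o(1))\log t$ for $T=Y$, and for $T=r^\gamma z^2$ with $0\le\gamma\le1$.*

(iii) $\bar I_{1/r}(t)\le\kappa(1+\beta/2)\log t+O(1)$.

(iv) *For fixed $n\ge4$ with $n\kappa>1$, we have $P_0(Y\ge t)\asymp t^{-j-1/2}$, where $j=\lfloor n\kappa\rfloor$.*

Since $Y\le\Lambda$ and $r^{-1-\beta/2}\le\Lambda$, the constants in (i)–(iii) are sharp. The next result shows that both fits at a distant alternative can be reproduced exactly by a distribution much closer to the null.

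**Theorem 2.2.** *Let $c_0>1$ solve $\psi(1/c_0)=\kappa$, and fix $p\in(\kappa,1)$. For large $\delta$, the distribution $F_\delta=N(1,\delta^{-2})$ has a unique fit, with $r_\delta\sim c_0\delta$ and $z_\delta\to1/c_0$. There is a mixture $G_\delta$ of two normals that has the same unique fit and satisfies*

$$\mathcal K(G_\delta)\le p\log\delta+O(1).$$

*For both distributions, the restricted and unrestricted maxima have nonsingular Hessians.*

## 3. Exact P-Values of Divergence Based Tests

The exact p-value of $T_n$ is $\Pi_n=\sup_\sigma P_{0,\sigma}(T_n\ge t)$, evaluated at the observed value $t$. Let $c^-$ and $c^+$ be the lower and upper limits in probability of $-(2/n)\log\Pi_n$. We write $c(\delta)\sim g(\delta)$ if both $c^\pm(\delta)/g(\delta)\to1$ as $\delta\to\infty$. The LRT has slope $\log(1+\delta^2)\sim2\log\delta$, which is the largest possible. Bahadur efficiency is the ratio of a slope to this value.

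### 3.1. An Iterated Logarithm Barrier for Disparities

Let $g$ and $f$ be the densities of $N(m,a^2)$ and $N(0,b^2)$. Consider the statistic $D_\phi=\int f\,\phi(g/f)$, where $\phi$ is convex and not affine, and $\phi(1)=0$. We assume

$$\phi(0)<\infty\quad\text{and}\quad\phi(t)-\phi(0)=O(t^q)\ \text{ as }t\downarrow0,\text{ for some }q\in(0,1].\tag{H}$$

This covers the Kullback–Leibler, Hellinger, total variation and Jensen–Shannon divergences. It also covers every power divergence $S_{(0,\lambda)}$ with $\lambda>-1$.

**Theorem 3.1.** *Under* (H), *the test based on $D_\phi$ has the following properties.*

(i) *$c^+(\delta)\le(2\kappa+o(1))\log\log\delta$ as $\delta\to\infty$.*

(ii) *Fix $n\ge4$ with $n\kappa>1$, and let $j=\lfloor n\kappa\rfloor$. There is $c>0$ such that*

$$\Pi_n\ge c\,(\log\delta)^{-j-1/2}$$

*with probability tending to one as $\delta\to\infty$. A matching upper bound holds for $S_{(0,\lambda)}$ with $-1<\lambda<0$. It also holds for $\lambda=0$ when $n\kappa$ is not an integer.*

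**Corollary 3.2.** *In the setting of* (ii), *there is $c>0$ such that, for all small $\alpha$, the exact level $\alpha$ test has power below $1/2$ whenever $\delta\le\exp\{c\,\alpha^{-2/(2j+1)}\}$.*

For comparison, the LRT reaches power $1/2$ at an effect size of order $\alpha^{-1/(n-1)}$.

### 3.2. The $S$-Divergence Family

Let $\gamma\in[0,1]$, $\lambda\in\mathbb R$, $A=1+\lambda(1-\gamma)$ and $B=\gamma-\lambda(1-\gamma)$. For $\gamma>0$, the null law of the $S$-divergence test (SDT) statistic contains the factor $\sigma^{-\gamma}$. Following Basu et al. (2018), we remove it with the restricted estimator and use

$$D=(2\pi)^{\gamma/2}(1+\gamma)^{1/2}\,b^\gamma\,S_{(\gamma,\lambda)}(g,f).$$

For $AB\ne0$ and $B+Ar^2>0$, Gaussian integration gives

$$D=\frac{r^\gamma}{B}+\frac1A-\frac{(1+\gamma)^{3/2}}{AB}\,\frac{r^A}{\sqrt{B+Ar^2}}\exp\Big\{-\frac{ABr^2z^2}{2(B+Ar^2)}\Big\}.\tag{2}$$

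If $B+Ar^2\le0$, then $D=\infty$. The limiting cases, as defined in Ghosh et al. (2015), are

$$D=-\log r+\frac{r^2-1}{2(1+\gamma)}+\frac{r^2z^2}2+\frac{r^\gamma-1}{1+\gamma}\qquad(A=0),\tag{3}$$

$$D=r^\gamma\Big\{\log r+\frac{r^{-2}-1}{2(1+\gamma)}+\frac{z^2}2\Big\}+\frac{1-r^\gamma}{1+\gamma}\qquad(B=0).\tag{4}$$

**Theorem 3.3.** *As $\delta\to\infty$, the slope of $D$ is as follows. The five cases exhaust the family.*

| Tuning parameters | $c(\delta)$ |
|---|---|
| (a) $AB<0$ | $O(1)$ |
| (b) $\gamma=0$, $\lambda=0$ | $\sim\kappa(1+\beta/2)\log\log\delta$ |
| (c) $\gamma=0$, $-1<\lambda<0$ | $\sim2\kappa\log\log\delta$ |
| (d) $\gamma>0$, $B=0$ | $\sim2\kappa\gamma\min\{1,\frac{2+\beta}{4-2\gamma}\}\log\delta$ |
| (e) $A=0$; or $\gamma>0$, $A>0$, $B>0$ | $\sim2\kappa\log\delta$ |

Case (c) shows that Theorem 3.1(i) is sharp. The reverse Kullback–Leibler divergence falls under case (e), so (H) cannot be dropped. Case (b) is the direct robust analogue of the LRT. Its limiting efficiency is zero for every $\beta\in(0,1]$, although it coincides with the LRT at $\beta=0$.

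When $\sigma$ is known, every $S$-divergence statistic is a strictly increasing function of $|\hat\mu_\beta|$. All choices of $(\gamma,\lambda)$ then give the same exact p-value. The differences in the table are therefore due entirely to the nuisance parameter.

## 4. How Far the Test Can Be Improved

### 4.1. Tests Based on the Two Fits

One might hope to do better than case (e) with another divergence, standardization or calibration. The next theorem rules this out. It assumes no continuity, monotonicity or invariance.

**Theorem 4.1.** *Let $T_n$ be any measurable function of $n$ and $(\hat\mu_\beta,\hat\sigma_\beta,\tilde\sigma_\beta)$. Then $c^+(\delta)\le(2\kappa+o(1))\log\delta$ as $\delta\to\infty$.*

### 4.2. A Robust Test with the Optimal Slope

For a set $I$ of indices, define

$$R_I=\min_{c\in\mathbb R}\frac1{|I|}\sum_{i\in I}(1-cX_i)^2,\qquad L_n=\frac1n\max_{|I|>n/2}\Big\{-\frac{|I|}2\log R_I-\log\binom n{|I|}\Big\}.$$

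Here $-|I|\log R_I$ is the LRT statistic of the subsample $I$, and $L_n\ge0$. As for least trimmed squares (Rousseeuw, 1984), the best $I$ of each size is a block of consecutive order statistics. So $L_n$ takes $O(n^2)$ operations.

Put $W_n=\frac12\log(1+\hat\mu_\beta^2/\hat\sigma_\beta^2)$, with $W_n=0$ if no fit exists. Our statistic is

$$T_n^*=\operatorname{median}\{L_n-2,\ W_n,\ L_n+n^{-1/2}\}.$$

Combining statistics to inherit a large deviation optimality is an old idea; see Berk and Jones (1978) and Kallenberg and Kourouklis (1992).

**Theorem 4.2.**

(i) *Suppose the sampling distribution is within Kolmogorov distance $O(n^{-1/2})$ of a fixed null distribution. Then $2n(T_n^*-D)\to0$ in probability, for every $(\gamma,\lambda)$.*

(ii) *At every normal alternative, $T_n^*$ has the optimal slope $\log(1+\delta^2)$.*

(iii) *Under $(1-\epsilon)N(\mu,\sigma^2)+\epsilon H$, with $\epsilon<1/2$ and any $H$,*

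$$c^-\ge(1-\epsilon)\log(1+\delta^2)-6.$$

*No test has slope above $(1-\epsilon)\log(1+\delta^2)$ for all $H$.*

(iv) *Under $(1-\epsilon)N(0,\sigma^2)+\epsilon H$, with $\epsilon<1/2$ and any $H$, we have $c^+\le\log\{32/(1-2\epsilon)^3\}$.*

Part (i) covers contiguous alternatives and contamination of order $n^{-1/2}$. Hence $T_n^*$ has the same null limit, contiguous power, and level and power influence functions as the SDT. The losses in Section 3 are therefore not a necessary price of those properties.

## 5. Example: The Sample Size of the Telephone-Fault Data

Ghosh and Basu (2015) analyse a sample of size $n=14$. The table takes three of their values of $\beta$. The Pitman efficiency is $(1+2\beta)^{3/2}/(1+\beta)^3$. The last column gives the order of the exact p-value as $\delta\to\infty$, for $\gamma=0$ and $-1<\lambda\le0$.

| $\beta$ | Pitman efficiency | $\kappa$ | $14\kappa$ | Order of $\Pi_{14}$ |
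|---|---|---|---|---|
| 0.1 | 0.988 | 0.087 | 1.21 | $(\log\delta)^{-3/2}$ |
| 0.2 | 0.959 | 0.152 | 2.13 | $(\log\delta)^{-5/2}$ |
| 0.5 | 0.838 | 0.272 | 3.81 | $(\log\delta)^{-7/2}$ |

The LRT gives $\delta^{-13}$. At their remaining positive value, $\beta=0.05$, we have $14\kappa<1$. Then $Q_{G_n}(X_1,s)\to\infty$ as $s\to0$, so no global optimum exists.

## Supplementary Material: Proofs

Positive constants $c,C$ may change from line to line. They never depend on $t$, $w$, $\varepsilon$ or $\delta$.

### S1. Three Lemmas

**Lemma S.1.** *Let $(m,a,b)$ be a fit of $G$, and let $M^2=\int x^2dG$.*

(a) *Each of the intervals $(m-a,m+a)$ and $(-b,b)$ has mass at least $\kappa$. For a sample of distinct points with $n\kappa>1$, each contains at least $\lfloor n\kappa\rfloor+1$ points.*

(b) *We have $\eta:=\int k(x/b)dG-\kappa=\int(x/b)^2k(x/b)dG\le\min(1,r^\beta)$. Consequently, with $b'=b\min(1,r^{\beta/2})$ and any $\zeta>0$,*

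$$G\{|x|<b,\ |x|\le b'/\sqrt\zeta\}\ge\kappa-\zeta.$$

(c) $\rho\le CM$.

(d) *If mass $p>\kappa$ lies within distance $w$ of some point, then $a\le C_pw$. If that point is $0$, then also $b\le C_pw$.*

*Proof.* (a) Use (1) and $\psi(u)\le1\{|u|<1\}$. In a sample with $n\kappa>1$, each interval therefore holds at least two points. As $\psi(u)<1$ for $u\ne0$, the count exceeds $n\kappa$ strictly.

(b) The identity is the third equation in (1), and clearly $\eta\le1$. Also $\eta b^{-\beta}=Q_G(0,b)\le Q_G(m,a)\le a^{-\beta}$, so $\eta\le r^\beta$. Finally, $\int_{|x|<b}k(x/b)dG\ge\kappa$, and the region $|x|>b'/\sqrt\zeta$ contributes at most $\eta\zeta b^2/b'^2\le\zeta$ to this integral.

(c) The first equation in (1) gives $|m|\le M/\kappa$. Since $\psi(u)\ge1-(1+\beta/2)u^2$, the other two give $a^2\le3\int(x-m)^2dG$ and $b^2\le3M^2$.

(d) Choose $L$ with $pk(1/L)>\kappa$. At the given point and scale $Lw$, the objective is at least $cw^{-\beta}$. Compare this with $Q_G(m,s)\le s^{-\beta}$. ∎

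**Lemma S.2.** *Let $G$ be continuous. Its fits form a nonempty compact set. Every distribution close enough to $G$ in Kolmogorov distance has a fit, and all its fits lie in any prescribed neighbourhood of that set.*

*Proof.* The function $k$ has total variation 2. So the integral in $Q$ changes by at most twice the Kolmogorov distance, uniformly in $(m,s)$. Now $Q_G(0,s)>0$ for large $s$, and $Q\le s^{-\beta}$. Moreover $\int k\,dG\le\kappa/2$ if $s$ is small, or if $s$ is bounded and $|m|$ is large. All maximizers therefore lie in one compact set, on which the objectives are uniformly close. ∎

**Lemma S.3** (Bahadur, 1971). *If $\mathcal K(G)<\infty$ and $G^n(E_n)$ is bounded away from zero, then $P_0(E_n)\ge e^{-n(\mathcal K(G)+o(1))}$.*

*Proof.* Intersect $E_n$ with the event that the log likelihood ratio is at most $n(\mathcal K(G)+\zeta)$. By the law of large numbers, this event has $G^n$-probability tending to one. ∎

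We bound $\mathcal K$ for mixtures by convexity. A normal or uniform component with weight $p$, bounded centre and bounded width $w$ contributes $p\log(1/w)+O(1)$.

### S2. Proof of Theorem 2.1

**(i)** Fix $\zeta\in(0,\kappa)$ and put $h=\lceil(\kappa-\zeta)n\rceil$. Let $d(I)$ be the range of the observations indexed by $I$. By Lemma S.1(a,b), there are sets of size $h$ such that:

- $I_1$ indexes points in $(m-a,m+a)$, so $d(I_1)\le2a$;
- $I_2$ indexes points in $(-b,b)$, and $d(I_2)\le2b'/\sqrt\zeta$.

Note that $\Lambda=\rho^2/(ab')$. If $|m|>a+b$, the two sets are disjoint and $d(I_1)d(I_2)\le4\rho^2/(\Lambda\sqrt\zeta)$. Otherwise $\rho\le2\max(a,b)$. In that case $b'\le2\rho/\Lambda$ if $a\ge b$, and $a\le2\rho/\Lambda$ if $a<b$.

Suppose $\Lambda\ge t$ and $M^2\le8\log t$, and put $y=C(\log t)/(t\sqrt\zeta)$. By Lemma S.1(c), either some $h$-set has range at most $y$, or two disjoint $h$-sets have ranges with product at most $y$.

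For a fixed $h$-set, conditioning on one point gives $P_0(d(I)\le y)\le y^{h-1}$. Thus $\min(d(I),1)^{h-1}$ is stochastically larger than a uniform variable. For two fixed disjoint sets and $y<1$, the product is therefore at most $y$ with probability at most $y^{h-1}\{1+n\log(1/y)\}$.

Chernoff's bound gives $P_0(M^2>8\log t)\le(\sqrt2/t^2)^n$. Hence

$$P_0(\Lambda\ge t)\le(\sqrt2/t^2)^n+2\cdot3^n\,y^{h-1}\{1+n\log(1/y)\}.$$

Let $n\to\infty$, then $t\to\infty$, and then $\zeta\to0$.

**(ii)** Fix $p\in(\kappa,1/2)$, and fix $\zeta>0$ with $2C_p\zeta<\kappa$. Writing $U$ for a uniform law, take

$$G=pU[0,w]+pU[1,1+\zeta w]+(1-2p)U[2,3].$$

For small $w$, Lemma S.1(a,d) gives $\kappa w\le b\le C_pw$ and $a\le C_p\zeta w$. An interval of length $2a$ that misses the middle component has mass at most $2a/w<\kappa$. So $m\ge1/2$.

Every fit of $G$ thus has $Y\ge cw^{-2}$ and $r^\gamma z^2\ge cw^{-2}$. Also $\mathcal K(G)\le2p\log(1/w)+O(1)$. Apply Lemmas S.2 and S.3 with $w=ct^{-1/2}$, and let $p\downarrow\kappa$.

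**(iii)** Let $C_0=\sup_ss^{-\beta}k(1/(2s))$, which is finite. For small $\varepsilon$, put

$$p=\kappa+4C_0\varepsilon^\beta,\qquad w^2=4C_0\varepsilon^{2+\beta},\qquad G=pN(0,w^2)+(1-p)U[1,1+d].$$

The constant $d\le1$ is chosen below. We may assume $p\le\min(2\kappa,1/2)$. Define

$$\chi(s)=s^{-\beta}\{p(1+\beta w^2/s^2)^{-1/2}-\kappa\}.$$

Then $Q_G(0,s)\ge\chi(s)$, and $Q_G(m,s)\le\chi(s)+C_0$ for $|m|\le1/2$. Furthermore,

$$\chi(\varepsilon)\ge4C_0(1-p\beta/2)\ge2C_0,\qquad\chi(s)\le4C_0(\varepsilon/s)^\beta.$$

It follows that $\chi(b)\ge C_0$, and so $b\le4^{1/\beta}\varepsilon$.

Next, $\chi(s)>0$ forces $\beta w^2/s^2<p^2/\kappa^2-1\le3(p-\kappa)/\kappa$. This means $s^2>\beta\kappa\varepsilon^2/3$. Hence $\sup\chi\le C_1$, with $C_1$ free of $\varepsilon$ and $d$.

On the other hand, $Q_G(1+d/2,d)\ge d^{-\beta}(7/16-\kappa)$, and $7/16>\kappa$. Fix $d$ so small that this exceeds $C_0+C_1$. Then $|m|>1/2$, and Lemma S.1(a) gives $a\ge\kappa d/4$ for small $\varepsilon$.

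Every fit of $G$ thus has $r\le C\varepsilon$. Also $\mathcal K(G)\le\kappa(1+\beta/2)\log(1/\varepsilon)+O(1)$. Apply Lemmas S.2 and S.3 with $\varepsilon=c/t$.

**(iv)** Suppose $Y\ge t>2$. Then $|m|>a+b$, and $a,b\le yM$ with $y=Ct^{-1/2}$. So there are two disjoint $(j+1)$-sets, one inside $[-yM,yM]$ and the other of range at most $2yM$. This event depends only on the direction of the sample vector, which is independent of $M$. Conditioning on $M\le1$ bounds its probability by $Cy^{2j+1}$.

For the lower bound, note that $n\ge4$ and $\kappa\le2^{-3/2}$ imply $2j+2\le n$. Consider the event on which:

- $X_i\in[(2i-1)w,2iw]$ for $i\le j+1$;
- $X_{j+2}\in[1,2]$, and the next $j$ observations are within $\zeta w$ of it;
- $X_i\in[2i,2i+1]$ for $i>2j+2$.

For fixed $\zeta$, its probability is at least $cw^{2j+1}$. Lemma S.1(d) gives $b\le Cw$ and $a\le C\zeta w$, with $C$ free of $\zeta$. Choose $\zeta$ so that $2a<w$. The interval $(m-a,m+a)$ contains at least two observations, and these must belong to the second group. Hence $m\ge1/2$ and $Y\ge cw^{-2}$. ∎

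### S3. Proof of Theorem 2.2

Put

$$\bar\psi(y)=\int\psi\,dN(0,y^2)=\frac{1-(1-\beta)y^2}{(1+\beta y^2)^{3/2}}.$$

We have $\bar\psi(0)=1$ and $\bar\psi(1)=\kappa$. Also $\bar\psi'(y)<0$ whenever $y>0$ and $\bar\psi(y)>0$. So for $p\in(\kappa,1]$ there is a unique $y_p\in(0,1]$ with $p\bar\psi(y_p)=\kappa$. Define

$$Q_p^*(m,s)=s^{-\beta}\Big\{p\int k\Big(\frac{x-m}s\Big)dN(0,y_p^2)-\kappa\Big\}.$$

For each $s$ the best $m$ is $0$, and $\partial_sQ^*_p(0,s)=-\beta s^{-\beta-1}\{p\bar\psi(y_p/s)-\kappa\}$. Thus $Q_p^*$ has a unique maximum at $(0,1)$, and it is nondegenerate. In the same way, the restricted objectives of the point mass at $1$ and of $N(0,c_0^2)$ each have a unique, nondegenerate maximum at $c_0$.

We use the following standard fact. Suppose functions converge in $C^2$ on compact sets to a limit with a unique, nondegenerate maximum, and their maximizers stay in a compact set. Then eventually each has a unique, nondegenerate maximizer. It is the only critical point in a fixed neighbourhood of the limiting maximizer.

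Let $\varepsilon=1/\delta$. The case $p=1$ shows that the unrestricted fit of $F_\delta$ is $(1,\varepsilon)$. By the fact just stated and Lemma S.1(a,c), its restricted fit $b_\varepsilon$ is unique and nondegenerate, and tends to $c_0$.

For $\xi$ near $\xi^0=(0,y_p,c_0)$, let

$$G^\xi=pN(1+\varepsilon\xi_1,\varepsilon^2\xi_2^2)+(1-p)N(0,\xi_3^2).$$

As $\varepsilon\to0$, the map $\xi\mapsto\int\Psi(x,(1,\varepsilon,b_\varepsilon))\,dG^\xi$ converges uniformly near $\xi^0$ to

$$\Big(p\!\int\!uk(u)\,dN(\xi_1,\xi_2^2),\quad p\!\int\!\psi\,dN(\xi_1,\xi_2^2)-\kappa,\quad(1-p)\{\bar\psi(\xi_3/c_0)-\kappa\}\Big).$$

This limit vanishes at $\xi^0$, where its Jacobian is diagonal and nonsingular. By Brouwer's theorem, the original maps have zeros $\xi^\varepsilon\to\xi^0$. Set $G_\delta=G^{\xi^\varepsilon}$. Then $(1,\varepsilon,b_\varepsilon)$ solves (1) for $G_\delta$, and $\mathcal K(G_\delta)\le p\log\delta+O(1)$.

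It remains to show that this root is the fit. By Lemma S.1, every fit of $G_\delta$ has $a\asymp\varepsilon$, $|m-1|\le C\varepsilon$ and $b\asymp1$. The functions $\varepsilon^\beta Q_{G_\delta}(1+\varepsilon m,\varepsilon s)$ converge in $C^2$ on compact sets to $Q_p^*$. The functions $Q_{G_\delta}(0,\cdot)$ converge likewise to a convex combination of the two restricted objectives maximized at $c_0$. The standard fact now completes the proof. ∎

### S4. Proof of Theorem 3.1 and Corollary 3.2

**Lemma S.4.** *Under* (H), *there are constants $r_0$ and $C_\phi$ with the following property. Let $(g,f)$ come from a fit with $r\ge r_0$ and $|z|\le2$. Let $(g',f')$ come from a fit with $Y'\ge C_\phi\log r$. Then $D_\phi(g',f')\ge D_\phi(g,f)$.*

*Proof.* Let $\nu=\phi''$, a nonzero measure on $(0,\infty)$. Taylor's formula for convex functions gives the known representation (Liese and Vajda, 2006)

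$$D_\phi(g,f)=\int J_t(g,f)\,\nu(dt),\qquad J_t=\min(1,t)-\int\min(g,tf).$$

Here $0\le J_t\le\min(1,t)$. By (H), for small $s$,

$$\int_{(0,s]}t\,\nu(dt)\le\phi(0)-2\phi(s)+\phi(2s)\le Cs^q.$$

For the first pair, $\sup g/f=r\exp\{z^2r^2/(2(r^2-1))\}\le C_2r$. So $J_t(g,f)=0$ for $t\ge C_2r$, and $D_\phi(g,f)<\infty$. Integrating over $[m-a,m+a]$ shows that $\int\min(g,tf)\ge\min(1,t)\,c/r$.

For the second pair,

$$\int\min(g',tf')\le\sqrt t\int\sqrt{g'f'}\le\sqrt t\,e^{-Y'/4}.$$

Take $C_\phi=8+4/q$. For $r^{-2/q}\le t\le C_2r$ and large $r$, the last bound is at most $\min(1,t)r^{-2}$. Therefore $J_t(g',f')-J_t(g,f)$ is at least:

- $\min(1,t)\,c/(2r)$ on this range;
- $0$ above it;
- $-t$ below it.

Integrating against $\nu$ gives $D_\phi(g',f')-D_\phi(g,f)\ge c/r-C/r^2$, which is positive for large $r$. ∎

Hence, whenever the observed fit has $r\ge r_0$ and $|z|\le2$,

$$\Pi_n\ge P_0(Y\ge t)\big|_{t=C_\phi\log r}.\tag{5}$$

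**Part (i).** For large $\delta$, Lemma S.2 and Theorem 2.2 give $(r,z)\to(r_\delta,z_\delta)$ as $n\to\infty$. Combine (5) with Theorem 2.1(ii).

**Part (ii).** Fix $n$, and write $X_i=\delta+Z_i$ with $Z_i$ standard normal. The location $m$ lies in the convex hull of the sample. By Lemma S.1 and its proof, $a$ lies between half the smallest gap and $\sqrt3$ times the range. Also $\min|X_i|\le b\le\sqrt3M$. Thus $\log r=\log\delta+O_P(1)$, and $|z|\le2$ with probability tending to one. The lower bound follows from (5) and Theorem 2.1(iv).

For the upper bounds, first take $\gamma=0$ and $-1<\lambda<0$. Then $A+B=1$ and $D=(1-e^{-V})/(AB)$, where

$$V=\log\frac{\sqrt{B+Ar^2}}{r^A}+\frac{ABm^2}{2(Ab^2+Ba^2)}.$$

The first term lies in $[0,|\log r|]$, so

$$cY\le V\le|\log r|+CY.\tag{6}$$

Next take $\gamma=\lambda=0$ with $n\kappa$ not an integer. We claim that $\eta$ in Lemma S.1(b) is bounded away from zero. Indeed, if $\eta\to0$ along a sequence of samples, then each $k(X_i/b)$ approaches $\{0,1\}$. Their sum tends to $n\kappa$, a contradiction. Thus $r\ge c$, and (4) gives $D\le C+|\log r|+CY$.

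If $|\log r|\ge t$, then by Lemma S.1(a,c) two observations lie within $CMe^{-t}$ of each other. This has null probability $O(e^{-t})$. So in both cases the statistic, $V$ or $D$, has null tail $O(t^{-j-1/2})$. Its observed value is at least $c\log\delta$ with probability tending to one. This proves (ii).

**Corollary 3.2.** For $\delta$ above some $\delta_0$, the claim follows from (ii). For $\delta\le\delta_0$, the Cauchy–Schwarz inequality bounds the power by $(\alpha e^{n\delta_0^2})^{1/2}$. ∎

### S5. Proof of Theorem 3.3

Suppose a scale invariant statistic $T$ converges to $t_\delta\in(0,\infty)$ under the alternative. Then

$$2\underline I_T(t_\delta/2)\le c^-(\delta)\le c^+(\delta)\le2\bar I_T(2t_\delta).\tag{7}$$

Put $\ell_1=\log(\rho/a)\ge0$ and $\ell_2=\log(\rho/b)\ge0$. Then $r=e^{\ell_1-\ell_2}$, $|z|\le e^{\ell_2}$, and

$$\log\Lambda=\ell_1+\ell_2+\tfrac\beta2(\ell_2-\ell_1)_+.$$

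**Case (a).** If $B<0$, then $D=\infty$ for small $r$. If $A<0$, then $D=\infty$ for large $r$. In the first situation, Theorem 2.1(iii) gives $P_0(D=\infty)\ge e^{-Cn}$ for large $n$. In the second, the same bound follows from Lemmas S.2 and S.3, applied to one fixed $G_\delta$ from Theorem 2.2. So $\Pi_n\ge e^{-Cn}$ for every sample.

**Case (c).** We may use $V$ in place of $D$. By (6), $cY\le V\le C\Lambda$. Theorem 2.1(i,ii) shows that both rate functions of $V$ are $(\kappa+o(1))\log t$. At the alternative, $t_\delta\sim B\log\delta$. Apply (7).

**Cases (b) and (d).** Here $\gamma<1$. Put $e_\gamma=\max\{1,(4-2\gamma)/(2+\beta)\}$. Treating $\ell_1\ge\ell_2$ and $\ell_1<\ell_2$ separately gives

$$\gamma\ell_1+(2-\gamma)\ell_2\le e_\gamma\log\Lambda.$$

So $r^{\gamma-2}$ and $r^\gamma z^2$ are both at most $\Lambda^{e_\gamma}$. Also $r^\gamma\log r\le Cr\le C\Lambda$. By (4), $D\le C\Lambda^{e_\gamma}$.

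Conversely, $D$ equals its nonnegative value at $z=0$ plus $r^\gamma z^2/2$. Thus $D\ge r^\gamma z^2/2$ always, and $D\ge cr^{\gamma-2}$ for small $r$. By Theorem 2.1(i)–(iii), both rate functions of $D$ are $(\kappa/e_\gamma+o(1))\log t$.

At the alternative, $t_\delta\sim(c_0\delta)^\gamma\log\delta$. Now (7) gives (b) when $\gamma=0$ and (d) when $\gamma>0$.

**Case (e).** If $A=0$, then (3) gives $D\le C\Lambda^2$ and $t_\delta\asymp\delta^2$. If $\gamma,A,B>0$, then (2) gives $D\le r^\gamma/B+1/A\le C\Lambda^\gamma$. In this situation $t_\delta\sim(c_0\delta)^\gamma/B$, because the last term of (2) is $O(r^{\gamma-B})$.

In both situations, (7) and Theorem 2.1(i) give $c^-\ge(2\kappa-o(1))\log\delta$. The upper bound is Theorem 4.1, whose proof does not use the present theorem. ∎

### S6. Proof of Theorem 4.1

After rescaling, the alternative is $F_\delta$. Let $\omega^*$ be the common fit of $F_\delta$ and $G_\delta$. Here $\delta$ is fixed and large, and constants may depend on it. It suffices to prove the following claim.

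*If a test $\varphi_n(\hat\omega)\in[0,1]$ has power at least $\pi_0>0$ at $F_\delta$ along a subsequence, then along that subsequence*

$$E_0\varphi_n\ge cn^{-6}e^{-n(\mathcal K(G_\delta)+1)}.$$

Indeed, applying the claim to the tests $\{\Pi_n\le e^{-nx}\}$ gives $c^+\le2\mathcal K(G_\delta)+2$. Then we let $p\downarrow\kappa$ in Theorem 2.2.

**Step 1: perturbing the sample.** Let $G$ be either $F_\delta$ or $G_\delta$. It has a smooth positive density $g$.

The three coordinates of $\partial_x\Psi(\cdot,\omega^*)$ are linearly independent. To see this, note that a constant linear combination of $uk(u)$, $\psi(u)$ and $\psi(x/b)$ must be zero. The last function decays most slowly, since $b>a$. The first two have opposite parity in $u$.

We can therefore choose smooth, compactly supported $v_1,v_2,v_3$ such that the matrix $\big(\int\partial_x\Psi_i(x,\omega^*)\,v_l(x)\,dG\big)_{i,l}$ is nonsingular. For $t$ in a small ball $\mathcal B\subset\mathbb R^3$ centred at $0$, set

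$$X_i^t=X_i+\sum_lt_lv_l(X_i).$$

This transformation is increasing. The density $g^t$ of $X_i^t$ satisfies $|\log(g^t/g)|\le C|t|$. Let $\hat\omega(t)$ be the fit of the perturbed sample.

The matrix $\partial_\omega\int\Psi\,dG$ is nonsingular at $\omega^*$, by Theorem 2.2. The average $n^{-1}\sum\Psi(X_i^t,\omega)$ and its first derivatives in $(t,\omega)$ converge uniformly on compact sets. Take $\mathcal B$ small enough. By Lemma S.2 and the implicit function theorem, there are events $E_n$, with probability tending to one, on which:

- for every $t\in\mathcal B$, $\hat\omega(t)$ is the only root of (1) in a fixed neighbourhood of $\omega^*$;
- $t\mapsto\hat\omega(t)$ is $C^1$, and its derivative is uniformly close to a fixed invertible matrix.

Also $\hat\omega(0)\to\omega^*$ in probability. So we may assume that on $E_n$ this map is injective, its Jacobian is bounded above and below, and its image contains a fixed ball around $\omega^*$. Let $U$ be this ball for $G=G_\delta$.

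**Step 2: the rejection region is not small.** Take $G=F_\delta$. For $|t|\le n^{-2}$, the laws of the perturbed and original samples differ by $O(1/n)$ in total variation. Hence, for large $n$,

$$E\big[(\varphi_n1_U)(\hat\omega(t))\,1_{E_n}\big]\ge\pi_0/2.$$

Integrate over $|t|\le n^{-2}$ and change variables on $E_n$. This gives $\int_U\varphi_n(\omega)\,d\omega\ge cn^{-6}$.

**Step 3: change of measure.** Take $G=G_\delta$. We have $\log(g^t/\Phi')(X_i^t)\le\log(g/\Phi')(X_i)+C|t|$. By the law of large numbers, if $\mathcal B$ is small we may also require on $E_n$ that

$$\sum_i\log(g^t/\Phi')(X_i^t)\le n(\mathcal K(G)+1)\quad\text{for all }t\in\mathcal B.$$

For each $t\in\mathcal B$, it follows that

$$E_0\varphi_n\ge e^{-n(\mathcal K(G)+1)}E\big[\varphi_n(\hat\omega(t))1_{E_n}\big].$$

Average over $\mathcal B$ and change variables. The right side becomes at least $ce^{-n(\mathcal K(G)+1)}\int_U\varphi_n$. Step 2 now proves the claim. ∎

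### S7. Proof of Theorem 4.2

**The null tail.** Under the null, for $|I|=h$, the variable $R_I$ has the $\mathrm{Beta}((h-1)/2,1/2)$ law. This is stochastically larger than $\mathrm{Beta}((h-1)/2,1)$, so $P_0(R_I\le y)\le y^{(h-1)/2}$. A union bound gives, for $t\ge0$,

$$P_0(L_n\ge t)\le\sum_{h>n/2}\binom nh^{1/h}e^{-nt(1-1/h)}\le4n\,e^{-(n-2)t}.$$

Since $T_n^*\le L_n+n^{-1/2}$, we obtain $\underline I_{T^*}(t)\ge t$.

At a normal alternative, put $t'=\frac12\log(1+\delta^2)$. Then $W_n\to t'$. Taking $I$ to be the whole sample shows that $L_n\ge t'-o_P(1)$. Hence $T_n^*\ge t'-o_P(1)$. If the alternative is scaled so that $\mu^2+\sigma^2=1$, its value of $\mathcal K$ is $t'$. Lemma S.3, with $t'\downarrow t$, gives $\bar I_{T^*}(t)\le t$. Thus

$$-n^{-1}\log P_0(T_n^*\ge t)\to t\qquad(t>0).\tag{8}$$

**Part (ii).** The lower bound follows from (8) and $T_n^*\ge t'-o_P(1)$. The upper bound holds for every test, by Lemma S.3.

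**Part (iii).** Take $I$ to be the set of uncontaminated observations. This gives

$$L_n\ge\tfrac{1-\epsilon}2\log(1+\delta^2)-\log2-o_P(1).$$

Now use $T_n^*\ge L_n-2$ and (8).

For the converse, take $H=N(0,\mu^2+\sigma^2)$, which belongs to the null. By convexity, the Kullback–Leibler divergence of the mixture from $H$ is at most $\frac{1-\epsilon}2\log(1+\delta^2)$. Apply Lemma S.3 after rescaling.

**Part (iv).** Take $\sigma=1$ and put $y=(1-2\epsilon)/4$. For every $c$, the interval $\{x:|1-cx|<y\}$ has $\Phi$-mass at most

$$\frac{2y}{1-y}\sup_{x>0}x\Phi'(x)\le y.$$

Uniformly in $c$, it therefore holds at most a fraction $\epsilon+y+o_P(1)$ of the sample. So every $I$ with $|I|>n/2$ has a fraction at least $2y-o_P(1)$ of its points outside the interval. This gives $R_I\ge2y^3-o_P(1)$ uniformly in $I$, and hence

$$L_n\le\tfrac12\log\{32/(1-2\epsilon)^3\}+o_P(1).\tag{9}$$

Combine (8), (9) and $T_n^*\le L_n+n^{-1/2}$.

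**Part (i).** Take the null distribution to be $\Phi$. Then $\sup|G_n-\Phi|=O_P(n^{-1/2})$, and Lemma S.2 gives $\hat\omega\to(0,1,1)$. Near this point, $\Psi$ and its parameter derivatives have uniformly bounded variation in $x$. Also $\partial_\omega\int\Psi\,d\Phi$ is nonsingular there. So (1) gives $\hat\omega=(0,1,1)+O_P(n^{-1/2})$.

Subtract the two scale equations in (1) and apply the mean value theorem. Since $\int\psi'\,d\Phi=0$, we obtain

$$0=\{-\bar\psi'(1)+o_P(1)\}(a-b)+o_P(1)\,m.$$

As $\bar\psi'(1)\ne0$, it follows that $r-1=o_P(n^{-1/2})$.

The function $D(r,z)$ is smooth near $(1,0)$ and vanishes there together with its gradient. Also $D(1,z)=z^2/2+O(z^4)$. Therefore $2nD=nz^2+o_P(1)=2nW_n+o_P(1)$.

Finally, the argument for (9) applies here with $\epsilon=0$, and $\frac12\log32<2$. With probability tending to one, we thus have

$$L_n-2<0\le W_n<n^{-1/2}\le L_n+n^{-1/2}.$$

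On this event, $T_n^*=W_n$. ∎
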